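# How Exact Can a Linear-Space Index Be? Tight Bounds for Reproducing DBSCAN from Black-Box Distances

Claude

*Autonomous unpublished manuscript*

Indexes for density-based clustering let users vary $\varepsilon$ or $MinPts$ without rerunning DBSCAN. The FINEX index does so in linear space and returns *exact* clusterings, in which a border object that lies in several clusters may be given to any one of them. DBSCAN has less freedom: it gives every such object to the cluster that it opens first. An exact clustering therefore need not be the output of any DBSCAN run. We ask whether an index can close this gap, even if it may choose a new processing order for each query.

We determine the cost for $n$ objects, $4\le MinPts\le n/4$, and a distance function that queries access as a black box. Let $X$ lie between a large constant and $n$. To answer queries that vary $\varepsilon$ with at most $n^2/X$ distance evaluations, $\Omega(n\cdot\min\{MinPts,\log X\}\cdot\log X)$ bits are necessary. This many bits, up to a constant factor, plus $O(n)$ words are sufficient. For queries that vary $MinPts$, the minimum becomes $\log X$. In particular, if $MinPts\ge\sqrt{\log n}$, the best linear-space index evaluates $n^2/2^{\Theta(\sqrt{\log n})}$ distances per query in the worst case, whereas exact clusterings require none. The lower bounds need no complexity assumption, allow randomization, and hold for the Jaccard distance and the high-dimensional Euclidean distance.

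CCS Concepts: • **Information systems → Clustering**; • **Theory of computation → Cell probe models and lower bounds**.

Additional Key Words and Phrases: DBSCAN, FINEX, border objects, index, space lower bound

## 1 INTRODUCTION

DBSCAN [5] calls an object a *core* if at least $MinPts$ objects lie within distance $\varepsilon$ of it. Connected groups of cores form clusters, and a non-core next to a core is a *border object* of that core's cluster. Suitable parameters are rarely known beforehand, so it is attractive to build one index and query it with many settings. The natural promise of such an index is that it returns what DBSCAN would have returned.

***State-of-the-Art Indexes.*** FINEX, due to Thiel et al. [12], is built for a generating pair $(\varepsilon,MinPts)$ and takes linear space. It answers $\varepsilon^*$-queries, which lower the radius, and $MinPts^*$-queries, which raise the size threshold. Its queries may evaluate distances. The recent FB index of Zhao et al. [14] has linear size and answers $\varepsilon^*$-queries in time linear in the output. These results suggest that varying one parameter is a solved problem.

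***The Remaining Gap.*** A border object is *ambiguous* if it belongs to several clusters. The definition of exactness in [12] lets each ambiguous object choose its cluster independently. In DBSCAN the choices are coupled, because the cluster opened first takes all of its border objects. We call a clustering *realizable* if DBSCAN outputs it for some processing order. Ten points in the plane suffice to make FINEX return a clustering that is not realizable (cf. Example 3.4).

This may look like a matter of tie-breaking that one more attribute per object would repair. We show that in general it cannot be repaired in linear space unless queries perform almost quadratic work.

***Contributions.*** Write $m=MinPts$ for the generating threshold. Our lower bounds assume $4\le m\le n/4$ and black-box access to distances (cf. Section 3.2).

(1) *Lower Bound:* For sufficiently large $X\le n$, an index that returns realizable clusterings with $n^2/X$ distance evaluations needs $\Omega(n\min\{m,\log X\}\log X)$ bits for $\varepsilon^*$-queries and $\Omega(n\log^2X)$ bits for $MinPts^*$-queries (Theorem 5.1).

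(2) *Matching Index:* We attain both bounds up to a constant factor and an additive $O(n)$ words (Theorem 6.1). The index works for every symmetric distance, and one processing order explains all of its answers.

(3) *Linear Space:* For $m\ge\sqrt{\log n}$, an index of $O(n)$ words can save a factor of $2^{\Theta(\sqrt{\log n})}$ over evaluating all distances, and no more (Corollary 6.2).

(4) *Weaker and Stronger Guarantees:* Allowing 4% of the objects to deviate from a DBSCAN run does not restore linear space, unless $m$ is bounded and only $\varepsilon$ varies (Theorem 5.2). For $m\le\sqrt n$, reproducing the run on the given input order costs $\Theta(nm)$ words (Theorem 5.3).

Table 1. Words needed when queries evaluate no distances, for $4\le m\le n/4$.

| Required answer | $\varepsilon^*$-queries | $MinPts^*$-queries |
|---|---|---|
| Exact | $O(n)$ | $O(n)$ |
| Realizable up to $n/25$ objects | $\Omega(n\log m)$ | $\Theta(n\log n)$ |
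| Realizable | $\Theta(n\min\{m,\log n\})$ | $\Theta(n\log n)$ |
| Run on the input order ($m\le\sqrt n$) | $\Theta(nm)$ | not determined |

***Paper Outline.*** Section 2 reviews earlier work, and Section 3 fixes the definitions and the cost model. Section 4 develops the tools for the lower bounds of Section 5. The matching index follows in Section 6, and Section 7 concludes. All proofs are in Appendix A.

## 2 RELATED WORK

We are not aware of an earlier lower bound on the space needed to reproduce DBSCAN's assignment of border objects, or of an earlier index designed for this guarantee.

***Indexing Structures.*** OPTICS [1] encodes the clusterings for all radii in one ordering but can label border objects as noise. FINEX [12] removes this error, and FB [14] achieves output-linear query time. Our lower bounds show that, for unbounded $MinPts$, no index of this size can follow DBSCAN's rule for ambiguous objects with comparably few distance evaluations. CORE-SG [8] stores a nearest-neighbor graph to support many values of $MinPts$. Theorem 5.3 shows that space of this order can be necessary for a single value.

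***Border Objects.*** The dependence of DBSCAN on the processing order is well known [5, 11]. Campello et al. [2] avoid it by clustering only cores, whose hierarchy is described by a spanning tree. Other algorithms report every membership of a border object [13]. The core hierarchy is the same in all instances of each of our hard distributions, so the entire cost is caused by the border objects.

***Random Orders.*** Under a random order, the first element of a growing set changes only logarithmically often in expectation. Cohen [4] uses this fact for least-element lists. Our index applies it to blocks of a cluster ordering.

***Lower Bounds with Advice.*** Our model is that of systematic data structures [6], or of decision trees with help bits [9]. Garg et al. [7] give a recent general framework. The closest technique is that of Chakraborty et al. [3] for Boolean matrix-vector multiplication. They hide one entry per block and describe an execution by the positions of its successful probes, and Lemma 4.3 follows this idea. The new difficulty is that our queries have many correct answers. We must force information out of an index that picks the most convenient processing order for every query.

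## 3 PRELIMINARIES

This section introduces the guarantees that we compare, the cost model, and a linear-space baseline. Logarithms are binary.

### 3.1 Density-Based Clustering

Let $D=\{1,\dots,n\}$ carry a symmetric distance $d$ with $d(p,p)=0$. For a pair $(\varepsilon,MinPts)$, the *neighbors* of $p$ are $N_\varepsilon(p)=\{q:d(p,q)\le\varepsilon\}$, and $p$ is a *core* if $|N_\varepsilon(p)|\ge MinPts$. A *core component* is a connected component of the neighbor relation on the cores. A *cluster* consists of a core component and all neighbors of its members. Objects in no cluster are *noise*.

DBSCAN visits the objects in some order $\pi$. At each unassigned core, it opens a cluster and assigns all unassigned members to it. We write $\mathrm{DBSCAN}(\pi)$ for the result.

*Definition 3.1 (Exact Clustering [12]).* An *exact clustering* labels the cores and the noise, and assigns every other object to one cluster that contains it. Each core is assigned to its own cluster.

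*Definition 3.2 (Realizable Clustering).* An exact clustering is *realizable* if there is a total order on the clusters such that every border object is assigned to the first cluster that contains it. It is *nearly realizable* if it becomes realizable after moving at most $n/25$ border objects.

The realizable clusterings are precisely the results $\mathrm{DBSCAN}(\pi)$, since $\pi$ orders the clusters by their first cores and every order of the clusters arises in this way.

### 3.2 Cost Model

Fix a generating pair $(\varepsilon,m)$. An $\varepsilon^*$-query asks for a clustering w.r.t. $(\varepsilon^*,m)$ with $\varepsilon^*\le\varepsilon$. A $MinPts^*$-query asks for one w.r.t. $(\varepsilon,MinPts^*)$ with $MinPts^*\ge m$. To treat both types together, we set

$$\kappa=\begin{cases}m&\text{for }\varepsilon^*\text{-queries},\\ \infty&\text{for }MinPts^*\text{-queries}.\end{cases}$$

An *$(S,T)$-index* stores $S$ bits, computed from the dataset in any way. A query may read these bits and evaluate $d$ on at most $T$ adaptively chosen pairs. It has no other access to the objects, and all other computation is free. Construction and queries may share random bits. We only require that, on every dataset, each single query is answered correctly with probability at least $1/2$.

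A *word* has $\Theta(\log n)$ bits and holds an identifier, a count, or a distance. *Linear space* means $O(n)$ words.

### 3.3 A Linear-Space Baseline

Both query types are governed by one threshold $\lambda$. We define values $c(x)$ and $\nu(x,y)$ such that $x$ is a core iff $c(x)\le\lambda$, and $x,y$ are neighbors iff $\nu(x,y)\le\lambda$.

- For $\varepsilon^*$-queries, let $\lambda=\varepsilon^*$, $c(x)=\min\{\delta:|N_\delta(x)|\ge m\}$, and $\nu=d$.
- For $MinPts^*$-queries, let $\lambda=-MinPts^*$ and $c(x)=-|N_\varepsilon(x)|$. Let $\nu(x,y)=-\infty$ if $d(x,y)\le\varepsilon$, and $\nu(x,y)=+\infty$ otherwise.

The next lemma is the familiar link between spanning trees and cluster orderings [1, 2, 10].

LEMMA 3.3 (CORE ORDERING). *There are an ordering $x_1,\dots,x_n$ of $D$ and keys $j_2,\dots,j_n$, computable in $O(n^2)$ time, with the following property. For every $\lambda$, cutting the ordering before each $x_i$ with $j_i>\lambda$ yields exactly the core components and, as singletons, the non-cores.*

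An object $q$ is a core neighbor of $p$ iff $\lambda$ is at least

$$a_p(q)=\max\{c(q),\nu(p,q)\}.$$

Store the core ordering, the values $c(p)$, and for each $p$ one object $q$ that minimizes $a_p(q)$, together with this minimum. This gives exact clusterings for either query type from $O(n)$ words, without any distance evaluation.

Alternatively, store all $q$ with $a_p(q)<c(p)$, along with these values. This reveals every cluster of every border object. For $\varepsilon^*$-queries, fewer than $m$ objects are stored per $p$, so $O(nm)$ words suffice to compute $\mathrm{DBSCAN}(\pi)$ for any $\pi$.

### 3.4 Limitation

*Example 3.4.* Let $\varepsilon=10$ and $MinPts=4$ in the Euclidean plane. The points $(0,0)$, $(12,0)$, $(6,-2)$, $(6,-4)$ form a lower core component. The points $(0,19)$, $(12,19)$, $(6,21)$, $(6,23)$ form an upper one. Both $p=(0,9)$ and $q=(12,10)$ are border objects of both clusters, so every DBSCAN run puts them together.

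FINEX attaches a non-core to the core that offers it the smallest reachability distance, which here is $a_p(\cdot)$. For $p$, the lower cluster offers 9 and the upper one offers 10. For $q$, it is the reverse. Hence FINEX separates $p$ from $q$. On distant copies of this example, it differs from every DBSCAN run on a tenth of all objects.

## 4 HIDING EDGES IN A DATASET

All our lower bounds hide random edges between border objects and future cores. This section shows how to turn such a graph into a dataset and how to charge recovered information to the index.

*Definition 4.1 (Pattern).* A *pattern* with parameters $(L,R,K)$ consists of:

(1) a graph $G$ on $V\cup Y$, where $|V|\le n/10$, $|Y|\le n/4$, and no edge lies inside $Y$;

(2) a *time* $\tau(x)\in\{1,\dots,L\}$ for each $x\in V$;

(3) a set of *slots*. Each slot $e$ has an *owner* $y_e\in Y$ and a set $Z_e\subseteq V$ of $R$ *candidates*, divided into $K$ equal *buckets*.

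Slots with the same owner have disjoint candidate sets, and $G$ has no edge between an owner and its candidates. A random *instance* draws $z_e\in Z_e$ uniformly and independently for each slot and adds the *hidden edge* $\{y_e,z_e\}$ to $G$. We write $t_e\in\{1,\dots,K\}$ for the bucket of $z_e$.

A dataset $D\supseteq V\cup Y$ *implements* an instance with queries $Q_1,\dots,Q_L$ if the following holds for every $Q_i$. The cores are exactly the $x\in V$ with $\tau(x)\le i$. Moreover, a core is a neighbor of another core, or of an object of $Y$, iff the two are adjacent in the instance.

LEMMA 4.2 (EMBEDDING). *Let $n$ be large and $4\le m\le n/4$. For a pattern as in (a) or (b), there are a generating pair $(\varepsilon,m)$, queries $Q_1,\dots,Q_L$, and a dataset of size $n$ for every instance, such that:*

(a) *If all objects of $Y$ have degree at most $m-2$ in every instance, the $Q_i$ are $\varepsilon^*$-queries and every instance is implemented.*

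(b) *If $R\ge n^{3/4}$, and $L$, the degrees in $G$, and the degrees of $Y$ in every instance are at most $n^{1/3}$, the $Q_i$ are $MinPts^*$-queries and a $1-o(1)$ fraction of the instances is implemented.*

*Each distance is either independent of the instance or determined by one test of the form "is $z_e=z$?". The objects can be sets under the Jaccard distance or 0/1 vectors under the Euclidean distance.*

LEMMA 4.3 (DECODING). *Run $Q_1,\dots,Q_L$ with an $(S,T)$-index on the dataset of a random instance. Suppose that a fixed decoder has the following property with probability at least $1/30$: for some advice string of $A$ bits, it maps the advice and the $L$ answers to $M$ distinct slots $e$ together with their buckets $t_e$. Then*

$$S\ \ge\ M\log K-A-2LTK/R-5.$$

Intuitively, each recovered bucket is worth $\log K$ bits. A distance evaluation rarely hits a hidden edge and contributes only $O(K/R)$ bits.

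## 5 LOWER BOUNDS

Throughout this section, $X_0$ is a sufficiently large absolute constant, $X_0\le X\le n$, and $T\le n^2/X$. The bounds are worst-case statements over datasets and generating radii. Each of them holds for the Jaccard distance and for the Euclidean distance in dimension polynomial in $n$.

### 5.1 Realizable Clusterings

THEOREM 5.1 (COST OF REALIZABILITY). *Let $4\le m\le n/4$. For either query type, every $(S,T)$-index that returns realizable clusterings satisfies*

$$S=\Omega\big(n\cdot\min\{\kappa,\log X\}\cdot\log X\big).$$

***Idea.*** Clusters merge along a binary tree, one level after the other. Shortly before two siblings merge, every border object of one sibling gains a core neighbor in the other, at a random time. An exact clustering can ignore this event and leave the object where it is.

A realizable clustering cannot ignore it, because one of the two siblings comes first and takes all shared objects. The index may choose that sibling anew for each query, but border objects arrive from both sides. A constant fraction of them must therefore move at the very query at which their edge appears. This reveals $\Omega(\log X)$ bits about each of them.

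After the merge, each border object again lies in a single cluster and has used up only one neighbor. The argument can thus be repeated on $\Omega(\min\{\kappa,\log X\})$ levels.

### 5.2 Nearly Realizable Clusterings

The preceding argument reads information from the precise moment of a move, so a few errors could destroy it. A different pattern stores the information in the identity of the receiving cluster.

THEOREM 5.2 (TOLERATING ERRORS). *Let $4\le m\le n/4$. For either query type, every $(S,T)$-index that returns nearly realizable clusterings satisfies*

$$S=\Omega\big(n\cdot\min\{\log\kappa,\log X\}\cdot\log X\big).$$

For $MinPts^*$-queries, and for $\varepsilon^*$-queries with $m\ge X^{\Omega(1)}$, this is the same bound as in Theorem 5.1.

### 5.3 The Input Order

A user who compares against an existing DBSCAN implementation expects the run on the input order $1,\dots,n$. An adversary can then make every new neighbor matter.

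THEOREM 5.3 (PRESCRIBED ORDER). *Let $4\le m\le\sqrt X$. Every $(S,T)$-index that answers $\varepsilon^*$-queries with the result of DBSCAN on the input order satisfies $S=\Omega(nm\log X)$.*

For $X=n$, this matches the $O(nm)$ words of Section 3.3. The bound also applies to an index that labels the cores and reports the full overlapping clusters, since these determine the run on the input order.

## 6 A MATCHING INDEX

We now show that Theorem 5.1 is tight. The index chooses a processing order under which each border object changes its cluster for only a few reasons, and it records roughly where these reasons are located.

### 6.1 Construction

***Shuffled Blocks.*** Cut the core ordering into $B$ nonempty *blocks* of at most $\lceil n/B\rceil$ consecutive objects. Shuffle the blocks uniformly at random and concatenate them. The result is the processing order $\pi$.

***Entry Thresholds.*** Let $J(q,x)$ be the largest key between $q$ and $x$ in the core ordering, with $J(x,x)=-\infty$. For objects $p$ and $x$, define

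$$\eta_p(x)=\min_{q\in D}\ \max\{a_p(q),J(q,x)\},$$

and let the *witness* $w_p(x)$ be a minimizing $q$. By Lemma 3.3, $\eta_p(x)\le\lambda$ holds iff $x$ is a core of a cluster that contains $p$.

For a block $g$, let $\eta_p(g)=\min_{x\in g}\eta_p(x)$. We call $g$ *leading* for $p$ if $\eta_p(g)<\infty$ and $\eta_p(g)<\eta_p(g')$ for all blocks $g'$ that precede $g$ in $\pi$.

***Hints.*** The index stores the core ordering, the values $c(p)$, the order $\pi$, and a set of blocks for every object $p$. These *hints* are obtained in two steps:

(1) For each leading block $g$, take $g$ and the blocks of the witnesses of the first and the last object of $g$.

(2) Discard every block that contains no $q$ with $a_p(q)<c(p)$.

### 6.2 Queries

A query with threshold $\lambda$ proceeds as follows.

(1) Scan the core ordering to find the core components and the $\pi$-first object of each.

(2) For each non-core $p$, evaluate the distance to all cores in the hinted blocks of $p$.

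(3) Among the components of the neighbors found, assign $p$ to the one whose first object comes earliest in $\pi$. If no neighbor is found, label $p$ as noise.

If $B=n$, the blocks are single objects. We then store $a_p(q)$ with each hint $q$, and step (2) needs no evaluation.

THEOREM 6.1 (MATCHING INDEX). *Let $d$ be any symmetric distance, $m\le n$, and $2\le X\le n$. For either query type, there is an index of*

$$O\big(n\log n+n\cdot\min\{\kappa,\log X\}\cdot\log X\big)$$

*bits whose queries evaluate at most $n^2/X$ distances and always return $\mathrm{DBSCAN}(\pi)$, for one order $\pi$ common to all queries. It can be built in expected $O(n^2)$ time, counting an evaluation as one step. With $B=n$, it takes $O(n\min\{\kappa,\log n\})$ words, evaluates no distances, and answers a query in time linear in its size.*

COROLLARY 6.2 (OPTIMAL COSTS). *Let $4\le m\le n/4$, and consider indexes that return realizable clusterings.*

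(a) *Fix $0<\gamma\le1$. For every budget $0\le T\le n^{2-\gamma}$, the optimal space is $\Theta(n\min\{\kappa,\log n\})$ words.*

(b) *Let $\kappa\ge\sqrt{\log n}$. Some linear-space index evaluates at most $n^2/2^{\sqrt{\log n}}$ distances per query. Every linear-space index evaluates at least $n^2/2^{O(\sqrt{\log n})}$ distances in the worst case.*

***Discussion.*** By part (a), any polynomial saving in distance evaluations already costs as much space, up to a constant factor, as avoiding them altogether. Theorem 5.1 also allows a different order for every query, while Theorem 6.1 uses a single one. This extra freedom is therefore worth at most a constant factor and $O(n)$ words.

## 7 CONCLUSIONS

With black-box distances, the linear size of FINEX depends on its definition of exactness. If answers must be outputs of DBSCAN, the optimal index for $n^2/X$ distance evaluations takes $\Theta(n\min\{\kappa,\log X\}\log X)$ bits, up to an additive $O(n)$ words, in the parameter range of Theorem 5.1.

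These results are asymptotic. The constants in the lower bounds are poor, and we report no experiments. The hard datasets have large sets or high dimension. For $T>0$, the bounds do not cover query algorithms that inspect tokens or coordinates directly.

***Future Work.*** For nearly realizable answers to $\varepsilon^*$-queries without distance evaluations, a gap remains between $\Omega(n\log m)$ and $O(n\min\{m,\log n\})$ words. We also leave open the cost of reproducing the input order under $MinPts^*$-queries.

## A PROOFS

LEMMA 3.3 (CORE ORDERING).

PROOF. Compute each $c(x)$ in linear time by selection or counting. Run Prim's algorithm on the complete graph with weights $\max\{c(x),c(y),\nu(x,y)\}$. Let $x_i$ be the $i$-th visited object and $j_i$ the weight of the edge that attaches it.

Fix $\lambda$. The components formed by the edges of weight at most $\lambda$ are the core components and the non-core singletons. By induction, at most one of them is partly visited at any moment. While there is one, some edge of weight at most $\lambda$ leaves the visited set, and all such edges stay in this component. The next object then belongs to it and has key at most $\lambda$. When there is none, the next key exceeds $\lambda$ and a new component begins. □

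---

LEMMA 4.2 (EMBEDDING).

PROOF. The objects outside $V\cup Y$ are called *helpers*. There are at least $n/2$ of them. Given demands $f(x)\le F\le n/2$ for $x\in V$, join each $x$ to $f(x)$ helpers in round-robin fashion. Every helper receives at most $\lceil F/5\rceil$ edges. Below, an *edge* is a helper edge or an edge of the instance.

We give every pair a rank $\rho\in\{1,\dots,L+1\}$, where non-edges have rank $L+1$. To obtain distances, create $L+1-\rho(x,y)$ tokens that occur only in $x$ and $y$. Pad every set with private tokens to size $W=nL$. Two sets that share $s$ tokens have Jaccard distance $1-s/(2W-s)$, and their indicator vectors have Euclidean distance $\sqrt{2W-2s}$. In both cases, the distance is $\delta(\rho(x,y))$ for a strictly increasing function $\delta$ that does not depend on the instance.

**(a)** Set $f(x)=m-1$. The rank of an edge is the largest time of an endpoint in $V$. Let $\varepsilon=\delta(L)$, and let $Q_i$ ask for $\varepsilon^*=\delta(i)$.

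Under $Q_i$, an object $x\in V$ with $\tau(x)>i$ is its own only neighbor. One with $\tau(x)\le i$ has at least $m$ neighbors, counting itself. An object of $Y$ has at most $m-1$ neighbors, and a helper has at most $1+\lceil(m-1)/5\rceil<m$. Edges between two cores, or between a core and $Y$, have rank at most $i$. Hence the instance is implemented.

**(b)** Give all edges rank 1, and let $\varepsilon=\delta(1)$. Put

$$\Delta=\lceil n^{1/3}\rceil,\qquad\mu=\max\{m,\Delta^2\},\qquad\mu_i=\mu+(L-i)\Delta.$$

Then $m\le\mu_i\le2\mu\le n/2$. Let $Q_i$ ask for $MinPts^*=\mu_i$, and set $f(x)=\mu_{\tau(x)}-1-\deg_G(x)\ge0$. Helpers have at most $1+\lceil2\mu/5\rceil<\mu$ neighbors, and objects of $Y$ have at most $1+\Delta<\mu$.

An object $x\in V$ has $\mu_{\tau(x)}$ neighbors plus one for each hidden edge that ends at $x$. If fewer than $\Delta$ hidden edges end at $x$, then $x$ is a core under $Q_i$ iff $\tau(x)\le i$. Since $x$ is a candidate of at most $n$ slots, it receives $\Delta$ or more hidden edges with probability at most

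$$\binom n\Delta R^{-\Delta}\le(3n^{1/4}/\Delta)^\Delta=o(1/n).$$

A union bound over $V$ proves (b).

In both cases, only the rank of a pair $\{y_e,z\}$ with $z\in Z_e$ depends on the instance. Such a pair belongs to one slot, and its rank is determined by whether $z_e=z$. □

---

LEMMA 4.3 (DECODING).

PROOF. Consider first a deterministic procedure that makes at most $P$ tests and then names $M$ distinct slots with one bucket each. We may assume that it never repeats a test, so its positive tests concern distinct slots. A run is determined by the positions of the positive tests in its sequence of tests. Hence at most $\binom Pa$ runs have exactly $a$ positive tests.

Fix such a run. For it to occur and be correct, $a$ particular slots must take particular values, and at least $M-a$ other particular slots must fall into particular buckets. This has probability at most $R^{-a}K^{-(M-a)}$. For $a>M$, the bound holds because it is at least $R^{-a}$. The procedure is therefore correct with probability at most

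$$\sum_{a=0}^P\binom PaR^{-a}K^{a-M}=K^{-M}(1+K/R)^P\le K^{-M}\,2^{2PK/R}.$$

Now fix the random bits of the index so that the hypothesis still holds with probability at least $1/30$ over the instance. Every pair of an $S$-bit string and an $A$-bit string defines a procedure with $P=LT$. It runs the $L$ queries with the first string as the index, stops each after $T$ evaluations, and applies the decoder with the second string as advice. By Lemma 4.2, each evaluation costs at most one test. A union bound over the strings gives

$$1/30\le2^{S+A}\,K^{-M}\,2^{2LTK/R}.$$

Taking logarithms proves the lemma. □

---

In the next three proofs, $K=2^k$ is the largest power of two with $K\le X^{1/8}$, so $k=\Theta(\log X)$. Since $X_0\le X\le n$, we may assume that $k$, $X$, and $n$ are large. We use the following elementary fact: a random variable with values in $[0,u]$ and mean at least $2v$ is at least $v$ with probability at least $v/u$.

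THEOREM 5.1 (COST OF REALIZABILITY).

PROOF. **Pattern.** Let $h=\min\{\kappa-3,k\}\ge1$ and $L=hK$. Let $R$ be the largest multiple of $K$ with $R\le n/(40\cdot2^h)$, and put $r=2^hR$. Then

$$n/80\le r\le n/40,\qquad R\ge n/(80K)\ge n^{3/4}\ge2K.$$

Take a complete binary tree with $2^h$ leaves. The leaves have level 1 and the root has level $h+1$. Every non-root node $v$, say of level $\ell$, receives a path $P_v$ of $2R$ vertices:

- The first $R$ vertices have time $(\ell-1)K+1$.
- The last $R$ vertices form a set $Z_v$ of $K$ consecutive buckets. Bucket $t$ has time $(\ell-1)K+t$.

Join the first vertex of $P_v$ to the first vertices of the paths of its children. The paths make up $V$, so $|V|\le4r\le n/10$.

Each leaf has $R$ objects of $Y$, joined by a matching to the first $R$ vertices of its path. Thus $|Y|=r$. For every $y\in Y$ and $1\le\ell\le h$, there is a slot $(y,\ell)$. Its candidates are $Z_{v'}$, where $v'$ is the sibling of the level-$\ell$ ancestor of the leaf of $y$. (A leaf is its own level-1 ancestor.) There are $N=hr$ slots.

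Objects of $Y$ have degree $h+1\le\kappa-2$, and $G$ has maximum degree at most 4. Also $h+1$ and $L$ are at most $n^{1/3}$. So Lemma 4.2 applies to either query type.

**Clusters.** Consider an implemented instance, and write $Q_{\ell,t}$ for $Q_{(\ell-1)K+t}$. The cores of this query are all paths of levels below $\ell$, together with the prefix of every level-$\ell$ path that ends with bucket $t$. Hence there is exactly one cluster for each level-$\ell$ node $v$, and it contains all paths below $v$.

Let $y$ lie below $v$. Its matching edge places it in the cluster of $v$. Its hidden edges of levels below $\ell$ lead into the same cluster, and those of levels above $\ell$ end at non-cores. Therefore:

($*$) Under $Q_{\ell,t}$, the object $y$ lies in the cluster of $v$. It also lies in the cluster of the sibling $v'$ iff $t\ge t_{(y,\ell)}$. It lies in no other cluster.

**Many objects must move.** Call an answer *valid* if it is a realizable clustering. In an implemented instance, *mark* the slot $e=(y,\ell)$ if the answer to $Q_{\ell,t_e}$ is valid and assigns $y$ to the cluster of the sibling. In other instances, mark nothing.

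Fix siblings $v,v'$ of level $\ell$ and a bucket $t$. Let $U$ and $U'$ count the objects below $v$ and below $v'$, respectively, whose level-$\ell$ slot has bucket $t$. By ($*$), all these objects lie in exactly the two clusters of $v$ and $v'$. A valid answer to $Q_{\ell,t}$ assigns them all to the same one. It thus marks at least $\min\{U,U'\}$ of their slots.

The variables $U,U'$ are independent and identically distributed binomials with mean $\beta=2^{\ell-1}R/K\ge2$. Their variances are at most $\beta$, so $\mathbb E|U-U'|\le\sqrt{2\beta}$ and

$$\mathbb E\min\{U,U'\}=\beta-\tfrac12\,\mathbb E|U-U'|\ge\beta-\sqrt{\beta/2}\ge\beta/2.$$

Summed over all sibling pairs and buckets, the values $2\beta$ add up to $N$. The sum of the minima therefore has expectation at least $N/4$. It never exceeds $N$, so the instances that are not implemented contribute $o(N)$.

For each fixed instance, each answer is valid with probability at least $1/2$. The expected number of marked slots is thus at least $N/8-o(N)\ge N/10$. With probability at least $1/20$, at least $M=\lceil N/20\rceil$ slots are marked.

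**Decoding.** The advice lists the valid answers ($L$ bits) and $M$ marked slots ($N$ bits). For a listed slot $e=(y,\ell)$, the decoder outputs the smallest $t$ such that the answer to $Q_{\ell,t}$ is valid and assigns $y$ to the sibling's cluster. By ($*$), no $t<t_e$ qualifies. Since $e$ is marked, $t_e$ does.

We have $L\le N$ and

$$\frac{LTK}R\le hK^2\cdot\frac{n^2}X\cdot\frac{80K}n\le80\,hn\,X^{-5/8}\le N.$$

Lemma 4.3 yields $S\ge N(k/20-5)=\Omega(nhk)$. Finally, $h=\Omega(\min\{\kappa,\log X\})$ because $\kappa\ge4$. □

---

THEOREM 5.2 (TOLERATING ERRORS).

PROOF. **Pattern.** Let $L=h=\min\{\lfloor\log(\kappa-1)\rfloor,\lfloor k/2\rfloor\}\ge1$. Let $R$ be the largest multiple of $K$ with $R\le n/(10\cdot2^h)$. Then $R\ge n/(20K)\ge n^{3/4}$.

The set $V$ consists of disjoint sets $Z_a$ for $1\le a<2^h$, each with $R$ vertices in $K$ buckets. All vertices of $Z_a$ have time $\lfloor\log a\rfloor+1$. For each $t$, a path $P_t$ runs through bucket $t$ of $Z_1$, then through bucket $t$ of $Z_2$, and so on. These are all edges of $G$.

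Let $|Y|=r=\lfloor n/4\rfloor$, and give every $y\in Y$ a slot $(y,a)$ with candidates $Z_a$ for each $a$. The degree of $y$ is $2^h-1\le\min\{\kappa-2,n^{1/3}\}$, so Lemma 4.2 applies to either query type.

Under $Q_\ell$, there are $K$ clusters, one for each path. The object $y$ lies exactly in the clusters $t_{(y,a)}$ with $a<2^\ell$.

**Every order uses many new edges.** Fix $\ell$ and a total order on the $K$ paths. Call $y$ *fresh* if the first cluster that contains it equals $t_{(y,a)}$ for some $a$ with $2^{\ell-1}\le a<2^\ell$. The $2^\ell-1$ relevant buckets are independent and uniform, and $2^{\ell-1}$ of them have such an index $a$. By symmetry, $y$ is fresh with probability at least $1/2$. These events are independent for different $y$.

By Hoeffding's inequality, fewer than $r/3$ objects are fresh with probability at most $\exp(-r/18)$. There are only $h\cdot K!=\exp(o(n))$ choices of $\ell$ and the order. So with probability $1-o(1)$, the instance is implemented and has at least $r/3$ fresh objects for all of these choices.

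In such an instance, mark the pair $(y,\ell)$ if the answer to $Q_\ell$ assigns $y$ to the cluster $t_{(y,a)}$ for some $a$ with $2^{\ell-1}\le a<2^\ell$. A nearly realizable answer marks at least $r/3-n/25\ge n/25$ pairs. The expected number of marked pairs is therefore at least $(1-o(1))\,hn/50\ge hn/60$, and the number never exceeds $hn/4$. With probability at least $1/30$, at least $M=\lceil hn/120\rceil$ pairs are marked.

**Decoding.** The advice lists $M$ marked pairs ($hr$ bits) and a suitable $a$ for each of them ($hM$ bits). The resulting slots $(y,a)$ are distinct, and the decoder reads their buckets from the answers. Since $TK/R\le20nK^2/X\le n$, Lemma 4.3 gives

$$S\ge M(k-h)-hr-2hn-5\ge hn\,(k/240-3)=\Omega(nhk).$$

Finally, $h=\Omega(\min\{\log\kappa,\log X\})$. □

---

THEOREM 5.3 (PRESCRIBED ORDER).

PROOF. Let $h=m-2$ and $L=hK$. Let $R$ be the largest multiple of $K$ with $R\le n/(10h)$. Since $h\le\sqrt n$, we have $R\ge n/(20h)$.

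The graph $G$ on $V$ consists of disjoint paths $Z_1,\dots,Z_h$, each with $R$ vertices in $K$ consecutive buckets. Bucket $t$ of $Z_\ell$ has time $(\ell-1)K+t$. Each of $r=\lfloor n/4\rfloor$ objects $y\in Y$ has a slot $(y,\ell)$ with candidates $Z_\ell$ for every $\ell$. There are $N=hr$ slots, and Lemma 4.2(a) applies. Number the objects so that the paths appear in the input in the order $Z_h,\dots,Z_1$.

Under $Q_{(\ell-1)K+t}$, the core components are $Z_1,\dots,Z_{\ell-1}$ and a prefix of $Z_\ell$. DBSCAN opens the cluster of $Z_\ell$ first. It therefore assigns $y$ to this cluster iff $t\ge t_{(y,\ell)}$.

Mark the slot $e=(y,\ell)$ if $Q_{(\ell-1)K+t_e}$ is answered correctly. At least $N/2$ slots are marked in expectation, so at least $M=\lceil N/4\rceil$ are marked with probability at least $1/4$. The advice lists the correct answers and $M$ marked slots, using $L+N\le2N$ bits. The decoder outputs the smallest $t$ whose answer is correct and assigns $y$ to the cluster of $Z_\ell$, which is $t_e$. Moreover,

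$$\frac{LTK}R\le20\,hn\cdot\frac{hK^2}X\le20\,hn\,X^{-1/4}\le N.$$

Lemma 4.3 gives $S\ge N(k/4-5)=\Omega(nm\log X)$. □

---

THEOREM 6.1 (MATCHING INDEX).

PROOF. **Correctness.** Fix $\lambda$ and a non-core $p$, so that $\lambda<c(p)$. Let $U=\{x:\eta_p(x)\le\lambda\}$ be the set of cores of the clusters that contain $p$. Every core neighbor of $p$ lies in $U$. If $U$ is empty, the query correctly reports noise.

Otherwise, let $W$ be the core component that contains the $\pi$-first object of $U$, and let $g$ be the block of this object. $\mathrm{DBSCAN}(\pi)$ assigns $p$ to the cluster of $W$. No block before $g$ meets $U$, so $g$ is leading for $p$. Both $W$ and $g$ are intervals of the core ordering, and they intersect. This leaves two cases.

(i) $W\subseteq g$. Then $g$ contains a core neighbor $q\in W$ of $p$.

(ii) $W$ contains the first or the last object $x$ of $g$. Then $\eta_p(x)\le\lambda$, so $q=w_p(x)$ satisfies $a_p(q)\le\lambda$ and $J(q,x)\le\lambda$. Thus $q$ is a core neighbor of $p$, and it lies in $W$.

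In both cases, the block of $q$ is taken in step (1) of the hint construction. It survives step (2), since $a_p(q)\le\lambda<c(p)$. The query therefore finds $q$. All other neighbors that it finds lie in $U$, so it selects $W$.

**Number of hints.** Fix $p$, and list the blocks by nondecreasing $\eta_p(g)$ with ties broken in a fixed way. This list does not depend on the shuffle. If its $i$-th block is leading, then that block precedes the first $i-1$ listed blocks in $\pi$, which has probability $1/i$. So $p$ has at most $H_B=\sum_{i\le B}1/i$ leading blocks and at most $3H_B$ hints in expectation.

By Markov's inequality, the total number of hints is at most $6nH_B$ with probability at least $1/2$. We repeat the shuffle until this holds.

For $\varepsilon^*$-queries, every surviving hint of $p$ contains an object $q$ with $d(p,q)<c(p)$, and there are fewer than $m$ such objects. The total number of hints is thus at most $n\min\{\kappa,6H_B\}$.

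**Space and evaluations.** Everything except the hints takes $O(n)$ words. If $\lceil(24X)^2\rceil\le n$, choose $B=\lceil(24X)^2\rceil$. Then $H_B=O(\log X)$, and each hint takes $O(\log X)$ bits. Using $H_B\le2\sqrt B$, a query evaluates at most

$$6nH_B\cdot\frac{2n}B\le\frac{24n^2}{\sqrt B}\le\frac{n^2}X$$

distances.

Otherwise $\log n=O(\log X)$, and we choose $B=n$. Each hint then takes $O(1)$ words, including its value $a_p(q)$. A query evaluates no distances and makes a constant number of passes over the index.

**Construction time.** For a fixed $p$, the recurrence

$$u_1=a_p(x_1),\qquad u_i=\min\big\{a_p(x_i),\ \max\{u_{i-1},j_i\}\big\}$$

computes the minimum in the definition of $\eta_p(x_i)$ over all $q$ at or before position $i$. A symmetric pass covers the remaining $q$, and both passes can record a minimizer. One pass over the shuffled blocks then finds the leading blocks and the hints. This takes $O(n)$ time per object and $O(n^2)$ time per shuffle. The expected number of shuffles is at most two. □

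---

COROLLARY 6.2 (OPTIMAL COSTS).

PROOF. **(a)** Apply Theorem 5.1 with $X=n^\gamma$ and Theorem 6.1 with $B=n$.

**(b)** Theorem 6.1 with $X=2^{\sqrt{\log n}}$ uses $O(n\log n)$ bits, which is linear space. Conversely, let $X=2^{C\sqrt{\log n}}$ for a constant $C\ge1$. Then $X_0\le X\le n$ for large $n$, and $\min\{\kappa,\log X\}\ge\sqrt{\log n}$. By Theorem 5.1, an index with at most $n^2/X$ evaluations needs $\Omega(Cn\log n)$ bits, where the hidden constant is absolute. This exceeds any given linear space bound once $C$ is large enough. □
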